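# When Can Markov Datasets Generalize Better Than Independent Ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the Markov chains along which a function class can obey a uniform law of large numbers that it violates under i.i.d. sampling from the stationary distribution. Nobel and Dembo showed that uniform laws pass from i.i.d. data to every aperiodic positive Harris chain. We prove that the converse holds exactly when the chain is *thick*, a connectivity property of paths that alternate forward and backward transitions. Thickness is also necessary and sufficient for uniform convergence to imply vanishing Rademacher complexity, to imply convergence of empirical margin distributions, and to pass from a base class to deep networks. It is not determined by the mixing time and the spectral gap. Reversible chains are thick. For them, the expected uniform deviation of any class under i.i.d. sampling is at most $O(t_{\rm mix}^2)$ times its value along the chain, and this order is optimal. Hidden Markov labels, Bayesian weights and high-order chains are also treated.

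## 1 Introduction

For i.i.d. data, the complexity measures of learning theory give necessary as well as sufficient conditions for uniform convergence [21, 19]. In particular, a bounded class satisfies the uniform law of large numbers if and only if its Rademacher complexity vanishes. Necessity makes uniform convergence stable under Lipschitz maps. Koltchinskii and Panchenko [11] used it to show that a uniform law for a class implies uniform convergence of its empirical margin distributions. For the same reason, a uniform law for a base class passes to the networks with bounded weights built on it.

For dependent data, most of the literature concerns sufficiency. Nobel and Dembo [16] proved that an i.i.d. uniform law remains true for every $\beta$-mixing process with the same marginal. Upper bounds and limit theorems are known under mixing conditions [22, 15, 5] and under Dobrushin-type conditions [4, 23]. Harris chains have been treated through regeneration blocks [13, 3]. Classes that work for all ergodic processes are studied in [1, 8]. Peskir and Weber [18] gave necessary and sufficient conditions for a uniform ergodic theorem, stated in terms of the dependent process itself.

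Truong [20] extended the program of [11] to Markov datasets, including its necessity part. The lower bound in [20, Lemma 1] states that the expected uniform deviation is at least half the Rademacher complexity, up to a term that vanishes when the mixing time is finite. The results on margin distributions in the supplement of [20] are derived from it. These statements need a further hypothesis: in Example 1 below, a telescoping sum violates them for a chain that mixes in two steps.

This raises the question that we answer. *For which chains can dependence create uniform convergence, and by how much can it speed it up for the others?* To our knowledge, neither a characterization nor a sharp comparison was known. Our proofs use no result of [20].

## 2 Preliminaries

### 2.1 Mathematical Backgrounds

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on a Polish space $\mathcal S$, with kernel $Q$ and marginal $\pi$. Throughout, the chain is aperiodic and positive Harris, that is,
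$$d_{\rm TV}(Q^t(x,\cdot),\pi)\to0\qquad\text{for every }x\in\mathcal S.\tag{1}$$
In particular it is ergodic and $\beta$-mixing. Let $\mu$ be the law of $(X_0,X_1)$ and $Q^*$ the time-reversed kernel. The chain is *reversible* if $\mu$ is symmetric. Define
$$t_{\rm mix}:=\min\{t\ge1:\sup_x d_{\rm TV}(Q^t(x,\cdot),\pi)\le1/4\},$$
which may be infinite. Let $\lambda$ be the norm of $Q$ on the mean-zero functions in $L_2(\pi)$.

We use four published results.

**(F1) Small sets** [14, Theorem 5.2.1]. There are a Borel set $C$ with $\pi(C)>0$, an integer $m\ge1$ and $\beta>0$ such that
$$Q^m(x,\cdot)\ge\beta\nu\quad\text{for $\pi$-a.e. }x\in C,\qquad\text{where }\nu:=\pi(\cdot\mid C).\tag{2}$$

**(F2) Nobel and Dembo** [16]. Let $\{Z_t\}$ be stationary and $\beta$-mixing. A countable, uniformly bounded class that satisfies the uniform law of large numbers for i.i.d. copies of $Z_0$ also satisfies it for $\{Z_t\}$.

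**(F3) Kellerer's alternative** [9], in the form of [2, Proposition 2.1]. Let $(\Omega_i,\mu_i)$, $i\le N$, be Polish probability spaces and let $Z\subset\prod_i\Omega_i$ be Borel. Either some coupling of the $\mu_i$ gives $Z$ positive mass, or there are $\mu_i$-null sets $N_i$ such that every $z\in Z$ has $z_i\in N_i$ for some $i$.

**(F4) Kesten** [10]. Let $G$ be a free group, and let $\Sigma$ consist of its generators and their inverses, with $|\Sigma|=\Delta$. Averaging over $\Sigma$ has norm $2\sqrt{\Delta-1}/\Delta$ on $\ell_2(G)$.

The same norm results when $G$ acts by shifts on the mean-zero functions of an i.i.d. uniform labelling $\omega\in[q]^G$, $q\ge 2$. Indeed, $G$ freely permutes the nonconstant elements of a product orthonormal basis.

### 2.2 Problem settings

A *class* $\mathcal F$ is a countable family of Borel functions on $\mathcal S$, bounded by a common constant $M$. Put $Pf=\int f\,d\pi$, $P_nf=n^{-1}\sum_{t=1}^nf(X_t)$, and
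$$D_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}|P_nf-Pf|,\qquad R_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\varepsilon_tf(X_t)\Big|,$$
where the $\varepsilon_t$ are independent Rademacher signs. Let $D_n^{\rm iid}(\mathcal F)$ be the first quantity for an i.i.d. sample from $\pi$.

We write $\mathcal F\in{\rm GC}(Q)$ if $D_n(\mathcal F)\to0$, and $\mathcal F\in{\rm GC}(\pi)$ if $D_n^{\rm iid}(\mathcal F)\to0$. By Kingman's subadditive ergodic theorem, almost sure convergence defines the same classes. By (F2), ${\rm GC}(\pi)\subset{\rm GC}(Q)$. The margin distributions are $F_f(y)=P\{f\le y\}$ and $F_{n,f}(y)=P_n\{f\le y\}$, and $L$ is the Lévy distance.

**Example 1.** Let $X_t=(\xi_t,\xi_{t+1})$ with $\xi_t$ i.i.d. uniform on $[0,1]$, so $t_{\rm mix}=2$. Let $\mathcal F$ consist of the functions $\mathbf 1_U(a)-\mathbf 1_U(b)$, where $U$ is a finite union of rational intervals. Sums along the chain telescope, so $D_n(\mathcal F)\le1/n$. The sets $U$ shatter every finite set, so $D_n^{\rm iid}(\mathcal F)=1$ and
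$$nR_n(\mathcal F)\ge\mathbb E\sum_{t=2}^n(\varepsilon_t-\varepsilon_{t-1})_+=\frac{n-1}2 .$$

The following condition turns out to exclude exactly this kind of behavior.

**Definition 2.** A *carrier* is a Borel set $E\subset\mathcal S^2$ with $\mu(E)=1$. Let $\Gamma_E$ be the undirected bipartite graph on two copies $\mathcal S^-\sqcup\mathcal S^+$ of $\mathcal S$ in which $x^-$ and $y^+$ are adjacent when $(x,y)\in E$. For a connected component $\mathcal K$, put $\mathcal K^\pm=\{x:x^\pm\in\mathcal K\}$. The component is *thick* if $\pi(\mathcal K^+)>0$, and *thin* otherwise. The chain is **thick** if, for every carrier, $y^+$ lies in a thick component for $\pi$-a.e. $y$.

Connectedness is an analytic relation, so these sets are universally measurable. There are at most countably many thick components. For $(x,y)\in E$ we have $x\in\mathcal K^-$ if and only if $y\in\mathcal K^+$, so
$$\pi(\mathcal K^-)=\pi(\mathcal K^+).\tag{3}$$

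We view a class as one map $\mathbf f=(f)_{f\in\mathcal F}:\mathcal S\to\ell_\infty(\mathcal F)$. Measurability and expectations are understood coordinatewise, and $\|\cdot\|$ is the supremum norm. For a bounded random element $U$ with i.i.d. copies $U_i$, let
$$\rho_n(U):=\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iU_i\Big\|,\qquad\rho_n(\mathcal F):=\rho_n(\mathbf f(X_0)).$$
The following properties are standard [12, Chapters 4 and 6].

- **(R1)** $\rho_n$ is a seminorm, nondecreasing and subadditive in $n$. Also $\rho_n(U)\le n\mathbb E\|U\|$, and $\rho_n(c)\le\|c\|\sqrt n$ for constant $c$.
- **(R2)** $\rho_n(\mathbb E[U\mid\mathcal G])\le\rho_n(U)$, and $\rho_n(aU)\le\rho_n(U)$ for any random scalar $a\in[-1,1]$.
- **(R3)** $\frac12\rho_n(U-\mathbb EU)\le\mathbb E\|\sum_{i\le n}(U_i-\mathbb EU)\|\le2\rho_n(U)$.
- **(R4)** $\rho_n(\varphi\circ U)\le2\,{\rm Lip}(\varphi)\rho_n(U)$ if $\varphi(0)=0$ and $\varphi$ acts coordinatewise.
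- **(R5)** If ${\rm Law}(U)\ge\theta\,{\rm Law}(V)$, then $\theta\rho_n(V)\le\rho_n(U)$.

To see (R5), realize $U$ as $\eta V+(1-\eta)V'$ with an independent Bernoulli($\theta$) variable $\eta$, and use both parts of (R2).

Call $U$, not necessarily bounded, **tame** if $\rho_n(U\mathbf 1\{\|U\|\le c\})=o(n)$ for every $c$. By (R1) and (R3), $\mathcal F\in{\rm GC}(\pi)$ if and only if $\mathbf f(X_0)$ is tame. We have three rules.

- **(T1)** If countably many events $A_k$ cover the space almost surely and each $U\mathbf 1_{A_k}$ is tame, then $U$ is tame.
- **(T2)** Sums and random scalar multiples of tame elements are tame. So are conditional expectations of bounded tame elements.
- **(T3)** If $U$ is tame and ${\rm Law}(V)\le c\,{\rm Law}(U)$, then $V$ is tame. If $U$ is tame under $\mathbb P(\cdot\mid A)$, then $U\mathbf 1_A$ is tame.

For (T1), truncate $U$, make the events disjoint by (R2), and bound the part outside the first $k$ events by (R1). For (T2), apply (R1) and (R2) on events where everything is bounded, and then use (T1). The first part of (T3) is (R5). The second holds because $U\mathbf 1_A$ is, in law, the conditioned element times an independent Bernoulli variable.

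### 2.3 Contributions

- We show that ${\rm GC}(Q)$ consists exactly of the classes that become tame after adding a telescoping term (Theorem 4).
- We prove that ${\rm GC}(Q)=\mathrm{GC}(\pi)$ if and only if the chain is thick. The same condition governs Rademacher complexities, margin distributions and deep networks (Theorems 8 and 14).
- We show that the largest speed-up of a reversible chain over i.i.d. sampling has order $\min\{n,t_{\rm mix}^2\}$ for $n\ge t_{\rm mix}$ (Theorems 11 and 12).
- We decide thickness for hidden Markov and Bayesian models, for lifts of high-order chains, and for Gaussian autoregressions.

## 3 Main Results

### 3.1 Uniform Laws for General Function Classes

We begin with a key lemma that extracts i.i.d. pieces of path from one trajectory. It uses Nummelin's splitting [17] twice at each end of a piece, and it has no additive error.

**Lemma 3.** *Assume (2), and let $\mathcal F$ be a class. There are bounded maps $\mathbf b_\pm:\mathcal S\to\ell_\infty(\mathcal F)$ with the following property. Let $k\ge0$ satisfy $p_k:=\beta^4\,\mathbb P(X_0\in C,X_k\in C)>0$. Let $W$ have the law of $(X_0,\dots,X_k)$ given $X_0,X_k\in C$, and put*
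$$H_k(w):=\mathbf b_-(w_0)+\sum_{t=0}^k\mathbf f(w_t)+\mathbf b_+(w_k).$$
*Then, whenever $N(k+4m)<n$,*
$$\rho_N\big(H_k(W)-\mathbb EH_k(W)\big)\le\frac{4n}{p_k}D_n(\mathcal F).$$

The proof is in Appendix A. From it we obtain a description of ${\rm GC}(Q)$, proved in Appendix B. Its form recalls the martingale–coboundary decomposition of Gordin and Lifšic [7] for a single function.

**Theorem 4.** *A class $\mathcal F$ belongs to ${\rm GC}(Q)$ if and only if there is a measurable, possibly unbounded, map $\mathbf h:\mathcal S\to\ell_\infty(\mathcal F)$ such that $\mathbf f(X_1)+\mathbf h(X_1)-\mathbf h(X_0)$ is tame.*

**Corollary 5.** *$R_n(\mathcal F)\to0$ if and only if $\mathcal F\in{\rm GC}(\pi)$.*

*Proof.* The chain $(X_t,\varepsilon_t)$ satisfies (1), and $R_n(\mathcal F)$ is its expected uniform deviation for the class $(x,e)\mapsto e\mathbf f(x)$. So (F2) gives the "if" part.

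Conversely, apply Theorem 4 to this chain, and write $\mathbf h(x,e)=\mathbf h_0(x)+e\mathbf h_1(x)$. Then
$$\varepsilon_1(\mathbf f+\mathbf h_1)(X_1)-\varepsilon_0\mathbf h_1(X_0)+\mathbf h_0(X_1)-\mathbf h_0(X_0)$$
is tame. Changing the sign of $\varepsilon_0$ or of $\varepsilon_1$ preserves its law. Subtracting, we find by (T2) that $\mathbf h_1(X_0)$ and $(\mathbf f+\mathbf h_1)(X_1)$ are tame. Hence so is $\mathbf f(X_0)$. ∎

The next two lemmas show that the telescoping term matters exactly when the chain is not thick. They are proved in Appendices C and D.

**Lemma 6.** *Let the chain be thick, and let $\mathbf g,\mathbf h:\mathcal S\to\ell_\infty(\mathcal F)$ be measurable. If $\mathbf g(X_1)-\mathbf h(X_0)$ is tame, then $\mathbf g(X_0)$ and $\mathbf h(X_0)$ are tame.*

**Lemma 7.** *If the chain is not thick, there are $c>0$ and a $[-1,1]$-valued class $\mathcal F\in{\rm GC}(Q)$ such that, for every Lipschitz $\varphi$,*
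$$\liminf_{n\to\infty} D_n(\varphi\circ\mathcal F)\ge c\,|\varphi(1)+\varphi(-1)-2\varphi(0)|.$$

**Theorem 8.** *The following statements are equivalent.*

1. *The chain is thick.*
2. *${\rm GC}(Q)={\rm GC}(\pi)$.*
3. *$R_n(\mathcal F)\to0$ for every $\mathcal F\in{\rm GC}(Q)$.*
4. *$\sup_{f\in\mathcal F}L(F_{n,f},F_f)\to0$ a.s. for every $\mathcal F\in{\rm GC}(Q)$.*

*Proof.* For 1⇒2, combine Theorem 4 with Lemma 6 for $\mathbf g=\mathbf f+\mathbf h$. Corollary 5 gives 2⇔3.

For 2⇒4 we follow [11]. Let $\varphi(s)=1-\min\{s_+,1\}$. Let $\mathcal G_\delta$ consist of the functions $\varphi((f-y)/\delta)-1$ with $f\in\mathcal F$ and rational $|y|\le M+1$. Since $\mathbf 1\{f\le y\}\le\varphi((f-y)/\delta)\le\mathbf 1\{f\le y+\delta\}$, and by (R4),
$$\sup_fL(F_{n,f},F_f)\le\delta+\sup_{g\in\mathcal G_\delta}|P_ng-Pg|,\qquad\rho_n(\mathcal G_\delta)\le\frac2\delta\big(\rho_n(\mathcal F)+(M+1)\sqrt n\big).\tag{4}$$
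Thus $\mathcal F\in{\rm GC}(\pi)$ implies $\mathcal G_\delta\in{\rm GC}(\pi)\subset{\rm GC}(Q)$. Let $\delta\to0$.

Finally, $\int|s|\,dF(s)$ is uniformly continuous in the Lévy distance on the compact set of laws on $[-1,1]$. So statement 4 contradicts the conclusion of Lemma 7 for $\varphi(s)=|s|$. This proves 4⇒1. ∎

**Proposition 9.** *Each of the following conditions implies thickness:*

- *(a) the chain is reversible;*
- *(b) $Q(x,\cdot)$ is not singular with respect to $\pi$, for a.e. $x$;*
- *(c) $Q(x,\{x\})>0$ for a.e. $x$.*

*Proof.* Fix a carrier $E$. In case (a), the pairs $(X_1,X_0),(X_1,X_2),(X_3,X_2),\dots$ all lie in $E$ almost surely. So for a.e. $x$, the component $\mathcal K$ of $x^+$ satisfies $Q^{2t}(x,\mathcal K^+)=1$ for all $t$. By (1), $\pi(\mathcal K^+)=1$.

In case (b), the neighbors of $X_0^-$ almost surely form a set of positive measure, and $X_1^+$ is one of them.

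In case (c), $(x,x)\in E$ for a.e. $x$. Step 1 of Appendix D shows that this fails for some carrier if the chain is not thick. ∎

**Example 10** (the mixing time and spectral gap do not decide). Let $K$ be a kernel preserving a law $\omega$ on a space $\Omega$. On $\Omega^2$, move from $(a,b)$ to $(a',b')$, where $a'\sim K(b,\cdot)$ and $b'\sim\omega$ are independent. Then $Q^2(x,\cdot)=\pi=\omega\otimes\omega$, and $\lambda$ is the norm of $K$ on mean-zero functions.

(a) Let $\Omega=\{0,1\}^G$, and let $K$ shift by a uniform element of $\Sigma$. By (F4), $\lambda$ can be made arbitrarily small. For the carrier $\{a'\in Gb\}$, every $\mathcal K^+$ lies in a set $Ga\times\Omega$, which is null. The chain is not thick.

(b) Let $\omega$ be the standard Gaussian law on $\mathbb R^{\mathbb N}$. Let $K(b,\cdot)$ be the law of $rb+\sqrt{1-r^2}\,\zeta$, where $\zeta\sim\omega$ and $0<r\le2^{-1/2}$. Then $\lambda=r$. Take two independent states with law $\pi$ and first coordinates $a,a'$. Put $b=ra+ra'+\sqrt{1-2r^2}\,\zeta$, and take an independent $a_0\sim\omega$. The pair formed by $(a_0,b)$ and either state has law $\mu$. So for every carrier, almost every two vertices of $\mathcal S^+$ have a common neighbor, and the chain is thick.

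In (b), $(Q^*Q)^k(x,\cdot)$ is singular with respect to $\pi$ for all $k$ and a.e. $x$, by the law of large numbers. Thus thickness does not require Harris recurrence of Fill's reversibilization $Q^*Q$ [6].

### 3.2 Bounding the speed-up over i.i.d. sampling

We now turn to finite samples. The next two theorems are proved in Appendices E and F.

**Theorem 11.** *Suppose that, for $\pi$-a.e. $x$,*
$$Q^m(x,\cdot)\ge\pi/2\qquad\text{and}\qquad(Q^*Q)^k(x,\cdot)\ge\pi/2.\tag{5}$$
*Then, for every class $\mathcal F$ and every $n\ge1$, with $c_0=23040$,*
$$D_n^{\rm iid}(\mathcal F)\le\min\{4(n+m),\,c_0mk\}\,D_n(\mathcal F).$$
*A reversible chain with finite mixing time satisfies (5) with $m=2t_{\rm mix}$ and $k=t_{\rm mix}$. Hence*
$$D_n^{\rm iid}(\mathcal F)\le2c_0\min\{n+t_{\rm mix},\,t_{\rm mix}^2\}\,D_n(\mathcal F).$$

**Theorem 12.** *For all integers $\tau\ge11$ and $n\ge1$, and every $\epsilon>0$, there are a finite reversible chain with $t_{\rm mix}\le\tau$ and $\lambda\le\epsilon$, and a finite $[-1,1]$-valued class $\mathcal F$, such that*
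$$D_n^{\rm iid}(\mathcal F)\ge\frac12,\qquad D_n(\mathcal F)\le\frac{405}{\min\{n,\tau^2\}}.$$

For a single function, a reversible chain reduces the asymptotic variance by a factor of at most $(1+\lambda)/(1-\lambda)$. The speed-up in Theorem 12 is therefore an effect of the supremum over the class.

Under (5), we also recover the i.i.d. rate of [11] for margin distributions. This removes the logarithm from the rate $(\log n/n)^{1/4}$ stated in [20].

**Corollary 13.** *Assume (5). Then $D_n(\mathcal F)=O(n^{-1/2})$ if and only if $D_n^{\rm iid}(\mathcal F)=O(n^{-1/2})$. In that case $\mathbb E\sup_{f}L(F_{n,f},F_f)=O(n^{-1/4})$.*

*Proof.* Theorem 11 gives one direction. For the other, (R1) and (R3) give $\rho_j(\mathcal F)\le a\sqrt j$ for some $a$ and all $j$.

Write $Q^m=\frac12\pi+\frac12K$, where $K$ preserves $\pi$. Generate $N$ states of the $m$-step chain using fair coins, counting the first state as a regeneration. Given the coins, the states that occur exactly $s$ steps after the latest regeneration are i.i.d. with law $\pi$. Their expected number is at most $N2^{-s}$. By (R3), the centered sum of all $N$ terms has expected norm at most $\sum_{s\ge0}2a\sqrt{N2^{-s}}\le7a\sqrt N$.

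Summing over the $m$ residue classes gives $D_n(\mathcal F)\le7a\sqrt{m/n}$. For the last claim, apply this bound to $\mathcal G_\delta$ in (4), with $\delta=n^{-1/4}$. ∎

### 3.3 Uniform convergence in deep neural networks

Consider the networks of [11, 20], with a Lipschitz activation $\sigma$ that is not affine. Given a base class $\mathcal H=\mathcal H_0$ and bounds $b_1,b_2,\dots$, define
$$\mathcal H_l:=\mathcal H_{l-1}\cup\Big\{\sigma\Big(\sum_{i=1}^jw_ih_i\Big):j\ge1,\ h_i\in\mathcal H_{l-1},\ w\in\mathbb Q^j,\ \|w\|_1\le b_l\Big\}.$$

**Theorem 14.** *If the chain is thick and $\mathcal H\in{\rm GC}(Q)$, then $\mathcal H_l\in{\rm GC}(Q)$ for all $l$. If it is not thick, there is $\mathcal H\in{\rm GC}(Q)$ such that $\mathcal H_1\notin{\rm GC}(Q)$ for some $b_1$.*

*Proof.* By (R4),
$$\rho_n(\mathcal H_l)\le(1+2b_l\,{\rm Lip}(\sigma))\rho_n(\mathcal H_{l-1})+|\sigma(0)|\sqrt n .$$
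So the first claim follows from Theorem 8. For the second, since $\sigma$ is continuous and not affine, there are rational $s,w$ with $\sigma(s+w)+\sigma(s-w)\ne2\sigma(s)$. Take $\mathcal F$ from Lemma 7, $\mathcal H=\mathcal F\cup\{1\}$, $b_1=|s|+|w|$ and $\varphi(u)=\sigma(s+wu)$. ∎

### 3.4 Hidden Markov Labels and Bayesian Weights

In [20], labels and Bayesian weight draws are both handled by enlarging the state. Let $W_t$ take values in a Polish space and, given the chain, be independent with laws $\kappa(X_t,\cdot)$. The chain $(X_t,W_t)$ again satisfies (1).

**Theorem 15.** *The chain $(X_t,W_t)$ is thick if and only if $(X_t)$ is thick.*

*Proof.* Classes on $\mathcal S$ are also classes on the enlarged space, so Theorem 8 gives the "only if" part.

Conversely, let $\mathcal F$ satisfy the uniform law along $(X_t,W_t)$. Let $\bar{\mathcal F}$ consist of the functions $\bar f(x)=\int f(x,w)\kappa(x,dw)$. Conditioning on $X$ gives $D_n(\bar{\mathcal F})\le D_n(\mathcal F)$, so $R_n(\bar{\mathcal F})\to0$ by thickness. Given $X$, the terms $f(X_t,W_t)-\bar f(X_t)$ are independent and centered. The first inequality of (R3), which does not need identical laws, yields
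$$R_n(\mathcal F)\le R_n(\bar{\mathcal F})+4D_n(\mathcal F)\to0.$$
Now apply Theorem 8 to the enlarged chain. ∎

## 4 Extension to High-Order Markov Chains

A stationary chain $\{Z_t\}$ of order at most $p$ is reduced to first order in [20] by passing to the windows $X_t=(Z_t,\dots,Z_{t+p-1})$. For continuous data, this reduction always destroys thickness.

**Theorem 16.** *Let $p\ge2$, and suppose that the window chain satisfies (1). It is thick if and only if the law of $Z_0$ is purely atomic.*

*Proof.* If that law is purely atomic, then so is $\pi$, and the component of $y^+$ is thick for every atom $y$. Otherwise, use the carrier $\{(x,y):y_1=x_2\}$. The coordinate $y_1$ is constant on each $\mathcal K^+$. So $y^+$ lies in a thin component whenever $y_1$ is not an atom. ∎

The theorem concerns classes that may depend on the whole window, as losses of autoregressive predictors do.

**Example 17** (Gaussian autoregression). Let $X_{t+1}=AX_t+B\xi_{t+1}$ in $\mathbb R^d$, with standard Gaussian noise. Assume that $A$ has spectral radius below one and that the stationary covariance is nonsingular, so (1) holds. The chain is thick if and only if $B$ has rank $d$. Indeed, Proposition 9(b) covers full rank. Otherwise take $v\ne0$ with $v^\top B=0$. For the carrier $\{v^\top y=v^\top Ax\}$, each $\mathcal K^+$ lies in a hyperplane.

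## 5 Conclusions

We have shown that an aperiodic positive Harris chain admits more uniform laws than i.i.d. sampling exactly when it is not thick, and that every additional law comes from a telescoping term. Reversible chains admit no additional laws, but they can speed up uniform convergence by a factor of order $t_{\rm mix}^2$. For nonreversible thick chains that do not satisfy (5), our results give no constant-factor comparison, and finding the correct rates remains open.

## A Proof of Lemma 3

By (2), there is a Borel function $r:\mathcal S^2\to[0,1]$ with
$$r(x,y)Q^m(x,dy)=\beta\mathbf 1_C(x)\nu(dy)\quad\text{for a.e. }x.$$
Choose a bounded version of $B(x,y)=\mathbb E[\sum_{t=1}^{m-1}\mathbf f(X_t)\mid X_0=x,X_m=y]$, and put
$$\mathbf b_-(y)=\int B(x,y)\,\nu(dx),\qquad\mathbf b_+(x)=\int B(x,y)\,\nu(dy).$$
These maps do not depend on $k$.

Let $\ell=k+4m$ and $T=\sum_{t=0}^{n-1}(\mathbf f(X_t)-P\mathbf f)$, so that $\mathbb E\|T\|=nD_n(\mathcal F)$. For $0\le j<N$ and $s=j\ell$, mark the following states of the block $[s,s+\ell]$:
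$$a=X_s,\quad a'=X_{s+m},\quad W^j=w=(X_{s+2m},\dots,X_{s+2m+k}),\quad z'=X_{s+3m+k},\quad z=X_{s+\ell}.$$
Given the chain, toss independent coins $\eta_j$ with success probabilities
$$r(a,a')\,r(a',w_0)\,r(w_k,z')\,r(z',z).$$
Multiplying the kernels shows that the law of $(a,a',w,z',z)$, restricted to $\{\eta_j=1\}$, is
$$p_k\cdot\nu\otimes\nu\otimes{\rm Law}(W)\otimes\nu\otimes\nu.\tag{6}$$

Let $\mathcal G$ be generated by $X_0,X_\ell,\dots,X_{N\ell}$ and all the coins. Let $\mathcal G'$ also contain the $W^j$ with $\eta_j=1$. Given $\mathcal G$, the interiors of the blocks and the path after time $N\ell$ are independent. By (6), the successful $W^j$ are conditionally i.i.d. copies of $W$.

A coin depends on its block only through the marked states. Given those states and the coin, the expected sum of $\mathbf f$ over the interior of the block is therefore
$$B(a,a')+\mathbf f(a')+B(a',w_0)+\sum_{t=0}^k\mathbf f(w_t)+B(w_k,z')+\mathbf f(z')+B(z',z).$$
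Integrating $a'$ and $z'$ by (6) leaves $H_k(w)$ plus a function of $(a,z)$. With $\bar H=H_k-\mathbb EH_k(W)$, it follows that
$$\mathbb E[T\mid\mathcal G']-\mathbb E[T\mid\mathcal G]=\sum_{j<N}\eta_j\bar H(W^j).$$
The left side has expected norm at most $2nD_n(\mathcal F)$.

On the right, replace the unsuccessful $W^j$ by fresh copies of $W$. This does not change the sum, and it makes the $W^j$ i.i.d. and independent of the coins. Since $\mathbb E\eta_j=p_k$, Jensen's inequality over the coins gives
$$p_k\,\mathbb E\Big\|\sum_{j<N}\bar H(W^j)\Big\|\le2nD_n(\mathcal F).$$
Now (R3) completes the proof. ∎

## B Proof of Theorem 4

Suppose first that $\mathcal F\in{\rm GC}(Q)$, and fix $C,m,\beta$ by (F1). By Lemma 3 and (T3), for all $i,k\ge0$ the bounded element
$$V_{i,k}:=\mathbf 1\{X_{-i}\in C,\ X_k\in C\}\,H_{i+k}(X_{-i},\dots,X_k)$$
is tame.

Put $q_k(x)=Q^k(x,C)$ and $q_i^*(x)=(Q^*)^i(x,C)$. Let $k(x)$ and $i(x)$ be the least indices for which these are positive. Both are finite almost everywhere. Indeed, by (1), $\mathbb P(X_0\in A,X_{\pm t}\in C)\to\pi(A)\pi(C)$ for every Borel set $A$. With $k=k(x)$ and $i=i(x)$, define
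$$\mathbf h(x)=\mathbb E\Big[\sum_{t=1}^k\mathbf f(X_t)+\mathbf b_+(X_k)\ \Big|\ X_0=x,\ X_k\in C\Big],$$
$$\mathbf h^*(x)=\mathbb E\Big[\mathbf b_-(X_{-i})+\sum_{t=-i}^{-1}\mathbf f(X_t)\ \Big|\ X_0=x,\ X_{-i}\in C\Big].$$
Set both to zero on the exceptional null set. Their norms are finite at each $x$.

By the Markov property, on $\{i(X_0)=i,\ k(X_0)=k\}$,
$$\mathbb E[V_{i,k}\mid X_0]=q_i^*(X_0)q_k(X_0)\big[\mathbf h^*(X_0)+\mathbf f(X_0)+\mathbf h(X_0)\big].$$
Similarly, on $\{i(X_0)=i,\ k(X_1)=k\}$,
$$\mathbb E[V_{i,k+1}\mid X_0,X_1]=q_i^*(X_0)q_k(X_1)\big[\mathbf h^*(X_0)+\mathbf f(X_0)+\mathbf f(X_1)+\mathbf h(X_1)\big].$$
By (T2) and (T1), both brackets are tame. Their difference is $\mathbf f(X_1)+\mathbf h(X_1)-\mathbf h(X_0)$.

Conversely, suppose that this element is tame for some $\mathbf h$. By stationarity and (T2),
$$A_k:=\frac1k\sum_{t=1}^k\mathbf f(X_t)=U_k+\frac{\mathbf h(X_0)-\mathbf h(X_k)}k,$$
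where $U_k$ is a tame function of $(X_0,\dots,X_k)$. Let $G_k$ be the event that $\|\mathbf h(X_0)\|$ and $\|\mathbf h(X_k)\|$ are at most $\sqrt k$. Then $U_k\mathbf 1_{G_k}$ is bounded and tame, and
$$\delta_k:=\mathbb E\|A_k-U_k\mathbf 1_{G_k}\|\le2k^{-1/2}+M\,\mathbb P(G_k^c)\to0.$$
Apply (F2) to $U_k\mathbf 1_{G_k}$ along the $\beta$-mixing sequence of blocks $(X_{jk},\dots,X_{(j+1)k})$. This gives $\limsup_nD_n(\mathcal F)\le2\delta_k$ for every $k$. ∎

## C Proof of Lemma 6

Write $\mathbf u(x,y)=\mathbf g(y)-\mathbf h(x)$. By stationarity and (T2), it suffices to prove that $\mathbf g(X_0)$ is tame.

By (T1), there is a Borel set $B$ of maximal measure such that $(\mathbf g\mathbf 1_B)(X_0)$ is tame. Suppose that $\pi(B)<1$. Choose a Borel set $A\subset B^c$ of positive measure on which $\|\mathbf g\|\le c$ for some $c$.

**Step 1: a random alternating path.** For $k\ge1$, let $Z_k\subset(\mathcal S^2)^{2k+1}$ be the Borel set of tuples
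$$\big((x_1,y_0),(x_1,y_1),\ (x_2,y_1),(x_2,y_2),\ \dots,\ (x_k,y_{k-1}),(x_k,y_k),\ (y_0,y_k)\big)$$
with $y_0,y_k\in A$. Give the first $2k$ factors the law $\mu$, and the last one the law $\pi\otimes\pi$. (In [2], (F3) is applied in a similar way to sets of cycles.)

Suppose that the second alternative of (F3) holds for every $k$. Removing all the resulting $\mu$-null sets from $\mathcal S^2$ leaves a carrier $E$. Let $N$ be the union of the resulting $\pi\otimes\pi$-null sets.

By thickness, some component $\mathcal K$ of $\Gamma_E$ has $\pi(\mathcal K^+\cap A)>0$. By (3) it contains an edge, so any two points of $\mathcal K^+$, equal or not, are joined by a walk of positive even length. Hence $(\mathcal K^+\cap A)^2\subset N$, which is impossible.

So for some $k$, a coupling gives $Z_k$ positive mass. Condition this coupling on $Z_k$. We obtain random points $Y_0,\xi_1,Y_1,\dots,\xi_k,Y_k$ and a constant $c'$ such that:

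- each $(\xi_j,Y_{j-1})$ and each $(\xi_j,Y_j)$ has law at most $c'\mu$;
- $(Y_0,Y_k)$ has a density $w\le c'$ with respect to $\pi\otimes\pi$, vanishing outside $A^2$.

**Step 2: separating the endpoints.** By (T3) and (T2), the bounded element
$$\mathbf g(Y_k)-\mathbf g(Y_0)=\sum_{j=1}^k\big(\mathbf u(\xi_j,Y_j)-\mathbf u(\xi_j,Y_{j-1})\big)$$
is tame. So is its conditional expectation given $Y_0$. This equals $\mathbf J(Y_0)/\bar w(Y_0)-\mathbf g(Y_0)$, where
$$\bar w(y)=\int w(y,y')\,\pi(dy'),\qquad\mathbf J(y)=\int_Aw(y,y')\mathbf g(y')\,\pi(dy').$$

Approximate $w$ within $\epsilon$ in $L_1(\pi\otimes\pi)$ by a finite sum $\sum_ia_i(y)a_i'(y')$ of products of bounded functions. The corresponding map $\mathbf J'$ is a finite sum of bounded scalar functions times constant vectors. So $\rho_n(\mathbf J'(X_0))=O(\sqrt n)$. Also $\mathbb E\|\mathbf J(X_0)-\mathbf J'(X_0)\|\le c\epsilon$. By (R1), $\mathbf J(X_0)$ is tame, and by (T3) so is $\mathbf J(Y_0)$. Therefore $\mathbf g(Y_0)$ is tame.

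For some $\delta>0$, the set $A'=\{\bar w\ge\delta\}\subset A$ has positive measure. The law $\pi(\cdot\mid A')$ is at most a multiple of the law of $Y_0$. By (T3), $(\mathbf g\mathbf 1_{A'})(X_0)$ is tame. This contradicts the maximality of $B$. ∎

## D Proof of Lemma 7

Let $E$ be a carrier that witnesses the failure of thickness. Components always refer to $\Gamma_E$.

**Step 1: the two copies of a state can be separated.** Let $A$ be the set of $x$ such that $x^+$ lies in a thin component that does not contain $x^-$. We claim that $\pi(A)>0$.

Otherwise, almost surely $X_t\notin A$ and $(X_t,X_{t+1})\in E$ for all $t\ge0$. The same then holds for the chain started at some $x$ for which the component $\mathcal K$ of $x^+$ is thin. If $X_t^+\in\mathcal K$, then $X_t^-\in\mathcal K$ because $X_t\notin A$, and hence $X_{t+1}^+\in\mathcal K$. Thus $Q^t(x,\mathcal K^+)=1$ for all $t$, while $\pi(\mathcal K^+)=0$. This contradicts (1).

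Replace $A$ by a Borel subset of the same measure.

**Step 2: almost telescoping functions.** Choose increasing compact sets $E_J\subset E$ with $\mu(E_J)\ge1-1/J$. Let $d_J$ be the graph distance on $V=\mathcal S^-\sqcup\mathcal S^+$ that uses only edges from $E_J$. For each $i$, the set $\{d_J\le i\}\subset V^2$ is the union of the diagonal and a compact set. In particular it is closed.

Fix a metric for the topology of $V$. Let $\mathcal U$ be the countable family of finite unions, possibly empty, of closed balls with rational radii and centers in a countable dense set. For closed $U\subset V$, define the Borel functions
$$\psi_{J,U}(v)=\Big(1-\frac{d_J(v,U)}J\Big)_+,\qquad f_{J,U}(x)=\psi_{J,U}(x^+)-\psi_{J,U}(x^-).$$
Dropping the indices, we have
$$\sum_{t=1}^nf(X_t)=\psi(X_1^+)-\psi(X_n^-)+\sum_{t=1}^{n-1}\big(\psi(X_{t+1}^+)-\psi(X_t^-)\big).$$
For $J\ge J_0$, each term of the last sum has absolute value at most $1/J_0+\mathbf 1\{(X_t,X_{t+1})\notin E_{J_0}\}$, and its mean is $Pf$. Hence
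$$D_n\big(\{f_{J,U}:J\ge J_0,\ U\in\mathcal U\}\big)\le\frac1n+\frac4{J_0}.$$
By the ergodic theorem, it follows that $\mathcal F=\bigcup_J\mathcal F_J$ belongs to ${\rm GC}(Q)$ for any choice of *finite* sets $\mathcal F_J\subset\{f_{J,U}:U\in\mathcal U\}$.

**Step 3: fitting a sample.** Fix $J$ and points $x_1,\dots,x_J$, with empirical measure $P_J$. Select each thin component that meets $\{x_t^\pm:t\le J\}$ independently with probability $1/2$. Let $Z$ be the set of points $x_t^\pm$ that lie in selected components.

On the points $x_t^\pm$ we have $\psi_{J,Z}=\mathbf 1_Z$. So $f_{J,Z}(x_t)\in\{-1,0,1\}$, and this value is nonzero with probability $1/2$ when $x_t\in A$. Fix a selection with $P_J|f_{J,Z}|\ge P_J(A)/2$. The function $\psi_{J,Z}$ vanishes outside finitely many thin components, so (3) gives $f_{J,Z}=0$ almost everywhere.

Choose $U_s\in\mathcal U$ that contains $Z$ and lies in its $1/s$-neighborhood. If $d_J(v,U_s)\le i$ for infinitely many $s$, closedness gives $d_J(v,Z)\le i$. So at each $v$, $\psi_{J,U_s}(v)=\psi_{J,Z}(v)$ for all large $s$. By dominated convergence, some $f=f_{J,U}$ with $U\in\mathcal U$ satisfies
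$$f(x_t)\in\{-1,0,1\}\ \ (t\le J),\qquad P_J|f|\ge\tfrac12P_J(A),\qquad P|f|\le1/J.\tag{7}$$
Since $\mathcal U$ is countable, we can choose a finite $\mathcal F_J$ that contains such a function for $(X_1,\dots,X_J)$ with probability at least $1-1/J$.

**Step 4: conclusion.** We may assume that $\varphi(0)=0$. On $\{-1,0,1\}$ we have $\varphi(s)=as+b|s|$, where $b=(\varphi(1)+\varphi(-1))/2$. For $f$ as in (7),
$$|P_J\varphi(f)-P\varphi(f)|\ge\frac{|b|}2P_J(A)-|a|\,|P_Jf-Pf|-\frac{|a|+{\rm Lip}(\varphi)}J.$$
Since $\mathcal F\in{\rm GC}(Q)$, we obtain $\liminf_JD_J(\varphi\circ\mathcal F)\ge|b|\pi(A)/2$. The lemma holds with $c=\pi(A)/4$. ∎

## E Proof of Theorem 11

We may assume that $P\mathbf f=0$. Write $D_n$ for $D_n(\mathcal F)$.

**The first bound.** The element $\mathbf f(X_n)-\mathbf f(X_0)$ is the difference of two sums of $n$ consecutive terms. So its expected norm is at most $2nD_n$. Let $j=\lceil m/n\rceil$. The law of $(X_0,X_{jn})$ is at least $\frac12\pi\otimes\pi$. By Jensen's inequality,
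$$D_n^{\rm iid}\le\mathbb E\|\mathbf f(X_0)\|\le2\,\mathbb E\|\mathbf f(X_{jn})-\mathbf f(X_0)\|\le4jnD_n\le4(n+m)D_n.$$

**The second bound.** Let $N=\lfloor(n-1)/(4m+1)\rfloor$. If $N=0$, then $n\le5m$ and the first bound suffices. Otherwise $n\le10mN$.

Apply Lemma 3 with $C=\mathcal S$ and $\beta=1/2$ to $H_0$ and $H_1$. With $\mathbf g=\mathbf f+\mathbf b_+$, the element
$$U:=H_1(X_0,X_1)-H_0(X_0)=\mathbf g(X_1)-\mathbf b_+(X_0)$$
has mean zero. Therefore $\rho_N(U)\le128\,nD_n$.

Start from $Y_0\sim\pi$, and draw successively $\xi_j\sim Q^*(Y_{j-1},\cdot)$ and $Y_j\sim Q(\xi_j,\cdot)$. As in Appendix C, $\mathbf g(Y_k)-\mathbf g(Y_0)$ is a signed sum of $2k$ elements, each with the law of $U$. The law of $(Y_0,Y_k)$ is at least $\frac12\pi\otimes\pi$. So (R5) and (R2) give
$$\rho_N(\mathbf g(X_0)-P\mathbf g)\le4k\,\rho_N(U).$$
Since $\mathbf f(X_0)=\mathbf g(X_0)-\mathbf g(X_1)+U$, we get $\rho_N(\mathcal F)\le9k\rho_N(U)$. By (R3) and (R1),
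$$nD_n^{\rm iid}\le2\rho_n(\mathcal F)\le20m\,\rho_N(\mathcal F)\le20\cdot9\cdot128\,mk\,nD_n .$$

**Reversible chains.** Let $t=t_{\rm mix}$. Let $q$ be the density, with respect to $\pi\otimes\pi$, of the absolutely continuous part of the law of $(X_0,X_t)$. Put $a=\min\{q,1\}$. Then $a$ is symmetric, and $\int a(x,z)\pi(dz)\ge3/4$ for a.e. $x$. The law of $(X_0,X_{2t})$ dominates the measure with density
$$\int a(x,z)a(y,z)\,\pi(dz)\ge\int\big(a(x,z)+a(y,z)-1\big)\pi(dz)\ge\frac12.$$
Since $(Q^*Q)^t=Q^{2t}$, both parts of (5) follow. ∎

## F Proof of Theorem 12

Let $r=\lfloor(\tau-1)/10\rfloor$, so that $r\ge\tau/20$. Let $G$, $\Sigma$ and $\Delta$ be as in (F4). Let $B_i$ be the ball of radius $i$ about the identity in the Cayley tree of $G$. We choose $\Delta$ large first, and then an integer $q$ large.

**The chain.** A state is a labelling $x\in[q]^{B_{5r}}$. To move, choose $s\in\Sigma$ uniformly. Set $x'(w)=x(sw)$ if $sw\in B_{5r}$, and draw the remaining labels independently and uniformly. In other words, a random walker $\gamma_t$ on the tree remembers the labels within distance $5r$.

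Started from the uniform law, a step is distributed as $(\omega|_{B_{5r}},\,\omega(s\,\cdot)|_{B_{5r}})$ for an i.i.d. labelling $\omega$ of $G$. This law is symmetric. So the chain is reversible with uniform $\pi$, and (F4) gives $\lambda\le2/\sqrt\Delta$.

After $10r+1$ steps without backtracking, all labels are fresh. Backtracking during these steps has probability at most $10r/\Delta$. Hence $t_{\rm mix}\le10r+1\le\tau$ for large $\Delta$.

**The class.** Let $Z\subset[q]$ with $|Z|\le n$. Call a vertex *$Z$-isolated* if its label is in $Z$ and no other vertex within distance $4r$ has its label in $Z$. For vertices of $B_r$, the state determines whether this holds, and at most one of them is isolated. Define
$$\theta(i)=(-1)^i(1-i/r)_+,\qquad f_Z(x)=\sum_{w\in B_r}\theta(|w|)\,\mathbf 1\{w\text{ is $Z$-isolated}\}.$$
Let $\mathcal F$ be the set of all $f_Z$. Then $|f_Z|\le1$ and $P|f_Z|\le n|B_r|/q$.

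**Independent samples.** As $q\to\infty$, all labels in $n$ independent states are distinct with probability tending to one. On that event, let $Z$ be the set of the $n$ labels at the identity. Then $f_Z=1$ on the whole sample. So $D_n^{\rm iid}(\mathcal F)\ge1/2$ for large $q$.

**Markov samples.** With probability at least $1-n/\Delta$, the path $\gamma_1,\dots,\gamma_n$ is a geodesic. Work on this event, fix any $Z$, and extend the path to a two-sided geodesic.

Each vertex is remembered during an interval of times, so it receives only one label. Whenever $v$ is within distance $r$ of the walker, the whole $4r$-ball about $v$ is remembered. Thus being isolated does not depend on the time, and
$$\sum_{t=1}^nf_Z(X_t)=\sum_v\sum_{t=1}^n\theta\big(d(\gamma_t,v)\big).$$
Here $v$ ranges over the isolated vertices whose interval $I_v=\{t\in\mathbb Z:d(\gamma_t,v)<r\}$ meets $[1,n]$. These vertices are more than $4r$ apart, so their intervals are more than $2r$ apart. There are at most $n/(2r)+1$ such intervals, and all but at most two are contained in $[1,n]$.

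In a tree, $d(\gamma_t,v)=j+|t-t_0|$ for some $j$ and $t_0$. If $I_v\subset[1,n]$, the contribution of $v$ is therefore
$$S_j:=\theta(j)+2\sum_{i>j}\theta(i).$$
We have $S_r=0$, and $S_j-S_{j+1}=\theta(j)+\theta(j+1)=(-1)^j/r$ for $j<r$. Hence $|S_j|\le1/r$.

The contribution of each remaining vertex splits into at most two alternating sums whose terms have monotone absolute values bounded by one. So it has absolute value at most $2$. It follows that, simultaneously for all $Z$,
$$\Big|\sum_{t=1}^nf_Z(X_t)\Big|\le\frac n{2r^2}+5.$$
Taking $\Delta$ and then $q$ large enough, we conclude that
$$D_n(\mathcal F)\le\frac1{2r^2}+\frac5n+\frac n\Delta+\frac{n|B_r|}q\le\frac1{r^2}+\frac5n\le\frac{405}{\min\{n,\tau^2\}}.\qquad∎$$
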